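# A Short Proof That Counter Attacks Detect the Carlini–Wagner Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image produced by the Carlini–Wagner (CW) attack lies close to a decision boundary, so a second attack hardly needs to move it. Rottmann, Maag, Peyron, Krejić and Gottschalk showed for ReLU networks that this effect separates attacked from original images: the area under the ROC curve (AUROC) tends to one as the first attack keeps iterating. We give a short, self-contained proof of their theorem. One estimate for a single gradient step yields both the convergence of the first attack and the confinement of the second. The proof uses no convergence theory for nonsmooth optimization, no analysis of stationary points and no nondegeneracy assumption on the network.

## 1 Introduction

The prediction of a neural image classifier can often be changed by a barely visible perturbation of its input [1]. The attack of Carlini and Wagner [2] searches for such a perturbation by iterative minimization. In its $\ell_2$ version, the objective is the squared size of the perturbation plus a penalty that vanishes once the prediction has changed.

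### 1.1 Detection Methods

Worzyk and Kramer [3], and later Zhou et al. [4], proposed to test a suspicious input by attacking it. If this *counter attack* succeeds with an unusually small change, the input is declared adversarial. Rottmann et al. [5] gave the method a mathematical basis. Their main result, Theorem 5 of [5], is that for the $\ell_2$ CW attack the AUROC of the resulting score tends to one.

Their proof has four parts. The first attack converges by a theorem of Solodov and Zavriev [6]. To apply that theorem, a case analysis shows that stationary points are isolated, given linearly independent gradients and a large penalty weight. An angle estimate on an annulus then confines the counter attack. Finally, weak convergence of distributions gives the limit of the AUROC.

### 1.2 Our Contribution

We replace the first three parts by one observation, Lemma 1. Near an *arbitrary* point $z$, a small CW step pulls the iterate towards $z$, up to a second-order error, unless the objective at the iterate is lower than at $z$. We use it twice.

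- For the first attack, we take for $z$ an accumulation point of lowest objective value. The iterates are then trapped in every small ball around $z$, so they converge.
- For the counter attack, we keep the same $z$. The new objective is nonnegative and almost zero at $z$, so these iterates are trapped as well.

Dominated convergence finishes the proof. Section 3 checks that our statement contains that of [5] and lists the hypotheses that are no longer needed.

### 1.3 Related Work

The model, the theorem and the plan of confining the counter attack to a ball around the limit of the first attack are due to [5]. We know of no other proof of the theorem. The confinement argument in [5] uses the sign of the inner product in our identity (4), whereas we use its value.

Identity (4) is Euler's relation for homogeneous functions. It is the remainder-free case of the expansions behind Mifflin's semismooth functions [7] and Norkin's generalized differentiable functions [8]. Expanding the squared distance to a reference point is the classical way to analyze subgradient methods [9], and nonconvex convergence proofs that work locally around accumulation points go back to Nurminskii [10].

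For general semialgebraic objectives, bounded subgradient sequences with steps $1/k$ converge by a result of Lai and Song, reproved in [11]. Both proofs rest on Lipschitz stratifications. The CW objective admits a much shorter argument because it is a squared distance plus a piecewise affine function. None of these results is invoked below.

## 2 Detection by Counter Attack

Images are points of $I^n=[0,1]^n$. We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for the open ball and $P$ for the projection onto $I^n$. Let $Z:\mathbb R^n\to\mathbb R^c$, $c\ge2$, be the logits of a ReLU network. The penalty of class $s$ is

$$f_s(x)=\max\Big\{Z_s(x)-\max_{i\ne s}Z_i(x),\,0\Big\}.$$

The predicted class is $\kappa(x)=s$ if $f_s(x)>0$. If all penalties vanish at $x$, we call $x$ a *tie* and put $\kappa(x)=0$. We also set $f_0=0$. Let $L$ be a common Lipschitz constant of the differences $Z_i-Z_j$, and hence of the penalties.

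Cutting the linear regions of the network along the hyperplanes $Z_i=Z_j$ gives finitely many closed convex polyhedra, called *cells*. They cover $\mathbb R^n$, and every penalty is affine on each of them. The cells that miss a point $z$ have positive distance from it. So there is a radius $r(z)>0$ such that $B(z,r(z))$ is covered by cells containing $z$.

The Clarke gradient $\nabla_Cf(x)$ is the convex hull of all limits of gradients $\nabla f(u_i)$, taken along points of differentiability $u_i\to x$. For a penalty, its elements have norm at most $L$.

### 2.1 The CW Attack

A *CW iteration* has a starting point $x_0\in I^n$, a penalty $f$, a weight $a>0$ and step sizes $\alpha_k>0$. Its objective is

$$F(x)=\|x-x_0\|^2+af(x),\tag{1}$$

and its iterates are

$$x_{k+1}=P(x_k-\alpha_kG_k),\qquad G_k=2(x_k-x_0)+ag_k,\qquad g_k\in\nabla_Cf(x_k).\tag{2}$$

The choice of $g_k$ is arbitrary. The *first attack* on an image $x_0$ of class $t\neq0$ is this iteration with $f=f_t$ and with

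$$\alpha_k\to0,\qquad \sum_k\alpha_k=\infty.$$

Lemma 2 will show that it always has a limit $x^*$. As in [5], the attack is *successful* if $\kappa(x^*)\ne t$, that is, if $f(x^*)=0$.

### 2.2 The CW Counter Attack

The *counter attack* on an image $y_0$ is the CW iteration $y_0,y_1,\dots$ with penalty $f_{\kappa(y_0)}$, a weight $b>0$ and step sizes at most $\beta$. Its objective is

$$F^{(2)}(y)=\|y-y_0\|^2+bf_{\kappa(y_0)}(y).$$

In [5] it is stopped at the first index $j^*$ at which it has changed the class. We bound the whole sequence, so the stopping rule will not matter.

### 2.3 Theoretical Considerations

We begin with the estimate for one step. It holds for every CW iteration.

**Lemma 1.** *Let $z\in I^n$ and $0\le\rho<r(z)$. Suppose that $\alpha_k\le1/4$ and*

$$F(z)-(1-4\alpha_k)F(x_k)+\alpha_ka^2L^2\le\rho^2.\tag{3}$$

*Then $\|x_k-z\|\le\rho$ implies $\|x_{k+1}-z\|\le\rho$.*

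*Proof.* Every $x\in B(z,r(z))$ shares a cell with $z$, so $f$ is affine on the segment between them. Hence

$$g^T(x-z)=f(x)-f(z)\tag{4}$$

for $g=\nabla f(x)$, whenever this gradient exists. Passing to limits and convex combinations gives (4) for all $x$ in this open ball and all $g\in\nabla_Cf(x)$. Together with $2(x-x_0)^T(x-z)=\|x-x_0\|^2-\|z-x_0\|^2+\|x-z\|^2$, this yields

$$G_k^T(x_k-z)=F(x_k)-F(z)+\|x_k-z\|^2.$$

Moreover, $\|G_k\|^2\le8\|x_k-x_0\|^2+2a^2L^2\le 8F(x_k)+2a^2L^2$. Since $P$ does not increase the distance to $z$,

$$\begin{aligned}
\|x_{k+1}-z\|^2&\le\|x_k-z\|^2-2\alpha_kG_k^T(x_k-z)+\alpha_k^2\|G_k\|^2\\
&\le(1-2\alpha_k)\|x_k-z\|^2+2\alpha_k\big[F(z)-(1-4\alpha_k)F(x_k)+\alpha_ka^2L^2\big].
\end{aligned}$$

The last line is a convex combination of two numbers that are at most $\rho^2$. ∎

We apply this to the first attack.

**Lemma 2.** *The first attack converges. If it is successful, its limit is a tie.*

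*Proof.* By compactness there is an accumulation point $x^*$ with $F(x^*)=\liminf_kF(x_k)$. Since $\alpha_k\to0$ and $F$ is bounded on $I^n$, the left side of (3) with $z=x^*$ has upper limit $0$. Fix $0<\rho<r(x^*)$. Then Lemma 1 applies at all steps from some index on. Some iterate beyond that index is within $\rho$ of $x^*$, and therefore so are all later ones. As $\rho$ can be arbitrarily small, $x_k\to x^*$.

Suppose that $f(x^*)=0$ and $x^*$ is not a tie. Then $\kappa$ is constant near $x^*$, so $f$ vanishes there. For large $k$ we get $g_k=0$ and

$$x_{k+1}-x_0=(1-2\alpha_k)(x_k-x_0),$$

the projection being inactive because $I^n$ is convex. Now $\sum_k\alpha_k=\infty$ forces $x^*=x_0$, which contradicts $f(x_0)>0$. ∎

Next we apply it to the counter attack.

**Lemma 3.** *Let $z\in I^n$ be a tie, let $\beta\le1/4$, and suppose that*

$$\rho:=\sqrt{\|y_0-z\|^2+\beta b^2L^2}<r(z).$$

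*Then $\|y_j-z\|\le\rho$ for all $j\ge0$.*

*Proof.* All penalties vanish at $z$, so $F^{(2)}(z)=\|y_0-z\|^2$. As $F^{(2)}\ge0$, the counter attack satisfies (3) at every step. Since $\|y_0-z\|\le\rho$, the claim follows from Lemma 1 by induction. ∎

Now let $X$ be a random image with $\kappa(X)\ne0$ almost surely. We condition on the success of the first attack, assumed to have positive probability, and write $\mathbb P$ for the conditional measure. Let $(X_k)$ be the iterates of the first attack, or any subsequence of them. Let $(X_{k,j})_{j\ge0}$ be the counter attack on $X_k$, with weight $b_k$ and step sizes at most $\beta_k$. Parameters, gradients and indices may be chosen in any measurable way. The two scores are

$$D^{(0,k)}=\|X_k-X\|,\qquad \bar D^{(k,j)}=\|X_{k,j}-X_k\|.$$

For real random variables $U$ and $V$, we use the convention of [5, Appendix A.2]:

$$\mathrm{AUROC}(U,V)=\int\mathbb P(V\le\tau)\,d\mathbb P_U(\tau)=\mathbb P(V\le U').\tag{5}$$

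Here $\mathbb P_U$ is the law of $U$, and $U'$ has this law and is independent of $V$.

**Theorem 4.** *Suppose that, almost surely, $\beta_k\le1/4$ and $\beta_kb_k^2\to0$. Then for arbitrary finite stopping indices $j_k$,*

$$\mathrm{AUROC}\big(D^{(0,k)},\bar D^{(k,j_k)}\big)\longrightarrow1\qquad(k\to\infty).$$

*Proof.* Almost surely, $X_k$ converges to a tie $X^*$ by Lemma 2. Hence $\rho_k:=(\|X_k-X^*\|^2+\beta_kb_k^2L^2)^{1/2}\to0$. As soon as $\rho_k<r(X^*)$, Lemma 3 gives

$$\sup_j\bar D^{(k,j)}\le2\rho_k\longrightarrow0.\tag{6}$$

On the other hand, $D^{(0,k)}\to\|X^*-X\|$, which is positive because $X$ is not a tie. Let $(U_k')$ be an independent copy of the sequence $(D^{(0,k)})$. Almost surely, $\bar D^{(k,j_k)}<U'_k$ for all large $k$. The claim follows from (5) by dominated convergence. ∎

## 3 Parameters and Assumptions

We check that Theorem 4 contains Theorem 5 of [5].

**The random image.** In [5], $X$ has a density and the decision boundary is a null set, which gives $\kappa(X)\neq0$ almost surely. There, $X_k$ is the $k$-th iterate outside the original class. This is one admissible subsequence.

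**The parameters.** In [5], the counter attack has a sufficiently large weight and sufficiently small steps. The explicit choice made there is

$$b_k=\frac{8\varepsilon_k}{m},\qquad\beta_k\le\frac1{16(1+M/m)^2},\qquad \varepsilon_k<2\|X_k-X^*\|,$$

where $0<m\le M$ are among the finitely many gradient norms of the affine pieces. By Lemma 2, $b_k\to0$, so Theorem 4 applies.

Any other weights, however large, are covered by taking $\beta_k\le\min\{1/4,\,1/(kb_k^2)\}$. One can also fix $b$ and let $\beta_k\to0$, which requires no knowledge of $X^*$.

**The stopping rule.** The statement in [5] is the case $j_k=j^*$, and it presupposes that $j^*$ exists. The bound (6) holds whether or not it does, so a counter attack with an iteration budget is covered too. Appendix A.2 gives a criterion for the existence of $j^*$.

**Targeted attacks.** A first attack with target $s\ne t$ uses $f=\max\{\max_{i\ne s}Z_i-Z_s,0\}$ and is successful if $f(x^*)=0$. This penalty is nonnegative, $L$-Lipschitz, affine on the cells and positive at $x_0$. It vanishes near each of its zeros that is not a tie. The proofs use nothing else about the first penalty, so they apply unchanged.

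**Hypotheses that were not used.** We did not need a large weight $a$, monotone or square-summable steps, linearly independent or nonzero gradients, a limit in the interior of $I^n$, or any condition on how the linear regions meet the decision boundary.

## 4 Conclusion & Outlook

The separation theorem of [5] follows from Euler's relation and one expansion of a squared distance. The attraction in Lemma 1 comes entirely from the quadratic term of the CW objective. Attacks in other norms, and optimizers with momentum or adaptive scaling, would need a substitute for this estimate.

## Appendix A Additional Theoretical Considerations

The proof of Theorem 4 uses neither of the following complements.

### A.1 Stationarity of the Limit

The stationarity of the limit, which [5] takes from [6], can be recovered afterwards by averaging.

**Proposition 5.** *If $x^*$ is the limit of the first attack, there is $G\in\nabla_CF(x^*)$ with $G^T(x^*-w)\le0$ for all $w\in I^n$.*

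*Proof.* Let $G$ be an accumulation point of the bounded averages $\sum_{k<N}\alpha_kG_k/\sum_{k<N}\alpha_k$. We have $G_k\in\nabla_CF(x_k)$ and $x_k\to x^*$. The Clarke gradient is upper semicontinuous with compact convex values [12, Propositions 2.1.2 and 2.1.5], so $G\in\nabla_CF(x^*)$. For $w\in I^n$,

$$2\alpha_kG_k^T(x_k-w)\le\|x_k-w\|^2-\|x_{k+1}-w\|^2+\alpha_k^2\|G_k\|^2.$$

Sum over $k<N$ and divide by $2\sum_{k<N}\alpha_k$. Along the subsequence defining $G$, the left side tends to $G^T(x^*-w)$ and the right side to $0$. ∎

### A.2 Termination of the Counter Attack

**Proposition 6.** *In Lemma 3, let $s=\kappa(y_0)\ne0$. Assume that the step sizes have infinite sum and that the closed ball of radius $\rho$ around $z$ lies in $(0,1)^n$. Assume also that some unit vector $u$ satisfies $u^Tg\ge\gamma>0$ for all $g\in\nabla_Cf_s(y)$ and all $y$ of class $s$ in this ball. If*

$$\delta:=b\gamma-2(\rho+\|y_0-z\|)>0,$$

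*then $\kappa(y_j)\ne s$ for some $j$.*

*Proof.* By Lemma 3 all iterates lie in $(0,1)^n$, so the projection is never active. While $\kappa(y_j)=s$, each step lowers $u^Ty_j$ by at least $\delta$ times the step size. This cannot continue forever in a bounded set. ∎

Such $u$ and $\gamma$ exist if $Z$ is affine near $z$ and $\rho$ is small. Indeed, on a small ball around $z$, the penalty of any class $s$ occurring there is the positive part of a minimum of affine functions vanishing at $z$. Fix a point $w$ of class $s$ in that ball, and take $u=(w-z)/\|w-z\|$ and $\gamma=f_s(w)/\|w-z\|$.

So suppose that $X^*$ is interior both to $I^n$ and to a linear region of the network. With fixed $b$, with $\beta_k\to0$ and with nonsummable steps, $j^*$ is then finite for all large $k$.
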